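# Asymptotically exact worst-case errors for radial basis function smoothing on the sphere when deterministic noise dominates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $L_2$ recovery of a function on the sphere $\mathbb S^d$, $d\ge2$, from $N$ point values with deterministic noise. The function has norm at most $R$ in the native space of a zonal kernel with coefficients $a_\ell\sim\ell^{-2s}$, $s>d/2$. The noise vector satisfies $h^{d/2}\|\boldsymbol\varepsilon\|_2\le\delta$, where $h=(|\mathbb S^d|/N)^{1/d}$. In the range $h^s\ll\delta\ll1$ we prove that the least worst-case error, over all data sites and all methods, is $\delta+(W+o(1))Rh^s$, where $W^2$ is the infimum of an energy of periodic configurations in $\mathbb R^d$. Universal optimality gives $W$ explicitly for $d=8,24$ and, by a recent preprint, for $d=2$. For prescribed sites satisfying a cubature condition, such as spherical designs of optimal order, we find both terms of the error for the best method and for radial basis function smoothing with a parameter of size $h^{s-d/2}\|\boldsymbol\varepsilon\|_2/R$. The second term is governed by a local density of the cubature error. On such sites this a priori choice attains the optimal leading term $\delta$, whereas Morozov's discrepancy principle gives $2\delta$.

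## 1 Introduction

This paper is concerned with how accurately a smooth function on the unit sphere $\mathbb S^d$ can be recovered from noisy point values, and with the data sites and smoothing parameters that achieve this accuracy. The noise is deterministic, and only its Euclidean norm is known.

Our starting point is the work of Hesse, Sloan and Womersley [14] on penalized least squares approximation by radial basis functions. For four strategies for choosing the smoothing parameter $\lambda$ they bounded the $L_2$ error by the sum of two terms, of orders $h_X^s$ and $h_X^{d/2}\|\boldsymbol\varepsilon\|_2$, where $h_X$ is the mesh norm. Morozov's discrepancy principle had slightly the smallest bound. All four bounds contain the unknown constant of a sampling inequality. They therefore do not determine the size of the error, the best strategy, or the best data sites.

We answer these questions asymptotically, in the worst-case setting, for kernels with coefficients $a_\ell\sim\ell^{-2s}$. Let $h$ be the mean spacing of the sites, $R$ the bound on the native space norm, and $\delta$ the bound on $h^{d/2}\|\boldsymbol\varepsilon\|_2$. We assume $h^s\ll\delta\ll1$, so that the noise is small but dominates the discretization error. Theorem 4.2 shows that the least error over all sites and all methods is
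$$\delta+(W+o(1))Rh^s,$$
with a constant $W$ defined by an energy problem in $\mathbb R^d$.

Theorem 4.1 treats prescribed sites that satisfy a cubature condition. It expresses the second term by a variational formula involving the spatial density of the equal weight cubature error. A small total cubature error is not enough, because the unknown function can concentrate where this density is large. The theorem also ranks the four strategies of [14] on such sites. The a priori strategy with $\lambda$ proportional to $\|\boldsymbol\varepsilon\|_2$, which goes back to [16], is the only one with the optimal leading term. The discrepancy principle loses a factor of two.

Earlier estimates for this problem, based on sampling inequalities [1,12,14,24], give orders of convergence, as does the characterization of good sites for exact data in [17]. Melkman and Micchelli [18] showed in general Hilbert spaces that regularization with a suitable parameter is a worst-case optimal method, see also [21]. Foucart and Liao [13] compute that parameter by semidefinite programming. These results do not describe how the parameter or the error depends on the geometry of the sites, and we know of no earlier determination of the second term.

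Several of our tools come from elsewhere. A rapidly oscillating potential of mean zero is known to act on slowly varying functions through a quadratic effective potential (see [10]), and Theorem 5.2 is a result of this kind. The use of stationary limits and boundary screening is due to Sandier and Serfaty [22]. Petrache and Serfaty [20] used the heat kernel to pass from universal optimality to long-range energies. Lattice constants like ours appear in the conjectures on Riesz energies in [6].

Section 2 contains notation and background, and Sect. 3 introduces the smoothing approximation and the worst-case errors. The main results are stated in Sect. 4. In Sect. 5 we prove an asymptotic identity that takes the place of the sampling inequality. Sections 6 and 7 contain the proofs of the two main theorems.

## 2 Notation and background

Throughout, $d\ge2$ and $s>d/2$. Generic constants $C$ are independent of $N$ and $\delta$. Unless stated otherwise, limits and the symbols $O$ and $o$ refer to $N\to\infty$, and $N$ is sufficiently large.

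### 2.1 The sphere, the data sites, and the native space

Let $\omega$ be the surface measure on $\mathbb S^d$, with total mass $|\mathbb S^d|$, and let $B(\mathbf x,r)$ be the cap with center $\mathbf x$ and geodesic radius $r$. The inner product and norm of $L_2(\mathbb S^d)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For data sites $X=X_N=(\mathbf x_1,\dots,\mathbf x_N)$, not necessarily distinct, put
$$h:=\big(|\mathbb S^d|/N\big)^{1/d},\qquad (f,g)_X:=h^d\sum_{j=1}^Nf(\mathbf x_j)g(\mathbf x_j),\qquad \|g\|_X:=(g,g)_X^{1/2}.$$
The same notation is used for vectors, so that $\|\boldsymbol\varepsilon\|_X=h^{d/2}\|\boldsymbol\varepsilon\|_2$. The *cubature error* of $X$ is the signed measure $\nu$, of total mass zero, given by
$$\int F\,d\nu:=h^d\sum_{j=1}^NF(\mathbf x_j)-\int F\,d\omega .$$
Thus $\int g^2d\nu=\|g\|_X^2-\|g\|^2$.

Let $\{Y_{\ell,k}\}$ be a real orthonormal basis of spherical harmonics, with $-\Delta Y_{\ell,k}=\theta_\ell Y_{\ell,k}$ and $\theta_\ell=\ell(\ell+d-1)$. We write $\mathbb P_L$ for the spherical polynomials of degree at most $L$, and $P_L$ for the orthogonal projection onto $\mathbb P_L$, which we also apply to measures. The radial basis function is
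$$\phi(\mathbf x,\mathbf y)=\sum_{\ell,k}a_\ell Y_{\ell,k}(\mathbf x)Y_{\ell,k}(\mathbf y),\qquad a_\ell>0,\qquad \lim_{\ell\to\infty}\ell^{2s}a_\ell=1. \tag{2.1}$$
Any other positive limit reduces to this one by scaling $\phi$. The native space $\mathcal N_\phi$ has the norm $\|g\|_\phi^2=\sum a_\ell^{-1}|\widehat g_{\ell,k}|^2$, which is equivalent to the norm of the Sobolev space $H^s$.

### 2.2 Polynomial inequalities and the heat kernel

Suppose that a positive measure $\rho$ satisfies
$$\rho(B(\mathbf x,h))\le Ch^d\quad\text{for all }\mathbf x\in\mathbb S^d. \tag{2.2}$$
The upper Marcinkiewicz–Zygmund inequality (see [9, Chapter 5]) then states that
$$\int|q|\,d\rho\le C(1+Lh)^d\int|q|\,d\omega,\qquad q\in\mathbb P_L. \tag{2.3}$$
Split $g\in\mathcal N_\phi$ into its part of degree at most $1/h$ and dyadic blocks of higher degree, and apply (2.3) to the square of each part. Since $s>d/2$, summation gives
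$$\int g^2d\rho\le C\big(\|g\|^2+h^{2s}\|g\|_\phi^2\big). \tag{2.4}$$

Let $W_1^m$ be the space of functions whose derivatives up to order $m$ are integrable. Let $T_\tau:=e^{\tau h^2\Delta/2}$, with kernel $T_\tau(\mathbf x,\mathbf y)>0$, and let $p_\tau(\mathbf y)=(2\pi\tau)^{-d/2}e^{-|\mathbf y|^2/(2\tau)}$ be the Euclidean Gaussian. The short-time expansion of the heat kernel [3, Chapter 2] and the spectral gap give the following standard facts.

- **(H1)** $T_\tau(\mathbf x,\mathbf y)\le C(\tau h^2)^{-d/2}\exp\big(-\operatorname{dist}(\mathbf x,\mathbf y)^2/(C\tau h^2)\big)$ for $\tau h^2\le1$.
- **(H2)** $\big\|T_\tau(\mathbf x,\cdot)-|\mathbb S^d|^{-1}\big\|_{W_1^m}\le C(\tau h^2)^{-m/2}$ for all $\tau>0$.
- **(H3)** For fixed $\tau$, the difference between $h^dT_\tau(\mathbf x,\mathbf y)$ and the value of $p_\tau$ at radius $\operatorname{dist}(\mathbf x,\mathbf y)/h$ tends to zero uniformly.

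We put $d\sigma(\tau):=\tau^{s-1}d\tau/\Gamma(s)$, so that $\int_0^\infty e^{-\tau x}d\sigma(\tau)=x^{-s}$ for $x>0$.

### 2.3 Regular sequences and the cubature error density

We call a sequence $(X_N)$ *regular* if, for some integer $m>\max\{d,s\}$,
$$\Big|\int F\,d\nu\Big|\le Ch^m\|F\|_{W_1^m}\quad\text{for all }F\in W_1^m. \tag{2.5}$$
This is a QMC design condition of the type introduced in [5,7]. For even $m>d$, every spherical design of strength $L$ satisfies (2.5) with $1/L$ in place of $h$, see [5]. Hence designs with $N\le CL^d$, which exist by [4], are regular. Testing (2.5) with bump functions shows that $|\nu|$ satisfies (2.2) and that the mesh norm satisfies $h_X\le Ch$. Thus $h_X\asymp h$.

The *cubature error density* of $X$ and its quadratic form are defined by
$$\beta_\tau:=T_\tau\nu,\qquad D_X:=\int_0^\infty\beta_\tau^2\,d\sigma(\tau),\qquad \mathcal D(u):=\int u^2D_X\,d\omega. \tag{2.6}$$
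The name reflects the identity $h^{2s}\int D_X\,d\omega=\sum_{\ell\ge1,k}\theta_\ell^{-s}|\widehat\nu_{\ell,k}|^2$. Its right-hand side is the squared worst-case cubature error over all $F$ with $\|(-\Delta)^{s/2}F\|\le1$.

### 2.4 Periodic configurations

A *periodic configuration* is a multiset $Z=\{\mathbf y_1,\dots,\mathbf y_n\}+\Lambda$ in $\mathbb R^d$, where $\Lambda$ is a lattice of covolume $n$. It has density one. Let $\Lambda^*$ be $2\pi$ times the dual lattice, let $c_\xi=n^{-1}\sum_je^{-i\xi\cdot\mathbf y_j}$, and define
$$G_Z(\tau):=\sum_{\xi\in\Lambda^*\setminus\{0\}}|c_\xi|^2e^{-\tau|\xi|^2},\qquad \mathcal E(Z):=\int_0^\infty G_Z\,d\sigma=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{|c_\xi|^2}{|\xi|^{2s}} .$$
If $\mu_Z$ is the counting measure of $Z$, then $G_Z(\tau)$ is the mean value of $(p_\tau*\mu_Z-1)^2$. We set
$$W=W_{s,d}:=\inf_Z\mathcal E(Z)^{1/2}. \tag{2.7}$$
By Poisson summation,
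$$1+G_Z(\tau)=\frac1n\sum_{j=1}^n\sum_{\mathbf y\in Z}p_{2\tau}(\mathbf y-\mathbf y_j). \tag{2.8}$$
In particular $G_Z(\tau)\ge(4\pi\tau)^{-d/2}-1$, and therefore $W>0$.

## 3 Smoothing approximation and optimal recovery

Given the data $f(\mathbf x_j)+\varepsilon_j$ and $\lambda>0$, the smoothing approximation $f_\lambda^{\boldsymbol\varepsilon}$ minimizes
$$\sum_{j=1}^N\big[g(\mathbf x_j)-f(\mathbf x_j)-\varepsilon_j\big]^2+\lambda\|g\|_\phi^2$$
over $g\in\mathcal N_\phi$. It is a linear combination of the functions $\phi(\cdot,\mathbf x_j)$. Its worst-case error is
$$E(X,\lambda):=\sup\big\{\|f_\lambda^{\boldsymbol\varepsilon}-f\|:\ \|f\|_\phi\le R,\ \|\boldsymbol\varepsilon\|_X\le\delta\big\}.$$
By convexity the supremum is unchanged if both inequalities are replaced by equalities.

Let $E_{\rm opt}(X)$ be the infimum of the corresponding worst-case error over all maps from $\mathbb R^N$ to $L_2$, linear or not. The theorem of Melkman and Micchelli [18] states, in our setting, that
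$$E_{\rm opt}(X)=\sup\big\{\|g\|:\ \|g\|_\phi\le R,\ \|g\|_X\le\delta\big\}. \tag{3.1}$$
Constant functions show that $E(X,\lambda)\ge E_{\rm opt}(X)\ge\delta$ whenever $\delta\le R\sqrt{a_0}$.

It is convenient to use the normalized parameter $\alpha$ and the inner product $A$ on $\mathcal N_\phi$ given by
$$\alpha:=h^d\lambda,\qquad A(w,g):=(w,g)_X+\alpha(w,g)_\phi .$$
We call $(z,w)\in L_2\times\mathcal N_\phi$ a *dual pair* if $A(w,g)=(z,g)$ for all $g\in\mathcal N_\phi$. Each $z$ belongs to exactly one dual pair.

**Lemma 3.1** *We have $E(X,\lambda)=\sup\big(\delta\|w\|_X+\alpha R\|w\|_\phi\big)$, where the supremum is over all dual pairs with $\|z\|=1$.*

*Proof* The normal equations of the minimization problem are
$$A(f_\lambda^{\boldsymbol\varepsilon}-f,g)=(\boldsymbol\varepsilon,g)_X-\alpha(f,g)_\phi,\qquad g\in\mathcal N_\phi. \tag{3.2}$$
For $g=w$ the left-hand side equals $(z,f_\lambda^{\boldsymbol\varepsilon}-f)$. Now maximize over $f$, $\boldsymbol\varepsilon$ and $z$. ∎

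## 4 Error of the approximation for given and for optimal data sites

In all results $R>0$ is fixed, and the noise level $\delta=\delta_N$ satisfies
$$\delta\to0,\qquad h^s/\delta\to0. \tag{4.1}$$
We write $t(u):=\delta^2\|u\|_\phi^2/R^2$.

**Theorem 4.1** *Let $d\ge2$ and $s>d/2$, let $\phi$ satisfy (2.1), let $(X_N)$ be regular, and assume (4.1). Then the following statements hold, where the suprema are taken over $u\in\mathcal N_\phi$ with $\|u\|=1$ and remain bounded as $N\to\infty$.*

*(i) The best method:*
$$E_{\rm opt}(X_N)=\delta+Rh^s\Big(\sup_u\sqrt{(1-t(u))_+\,\mathcal D(u)}+o(1)\Big).$$

*(ii) A priori choice, linear in the noise level: Let $h^d\lambda=c\,h^s\delta/R$, where $c=c_N$ stays in a compact subset of $(0,\infty)$. Then*
$$E(X_N,\lambda)=\delta+Rh^s\Big(\sup_u\Big[\sqrt{c^2t(u)+\mathcal D(u)}-c\,t(u)\Big]+o(1)\Big).$$

*(iii) A priori choice, quadratic in the noise level: Let $h^d\lambda=\kappa\delta^2/R^2$ with fixed $\kappa>0$. Then*
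$$E(X_N,\lambda)=\Big(\frac{1+\sqrt{1+\kappa}}2+o(1)\Big)\delta .$$

*(iv) Morozov's discrepancy principle: Choose $\lambda$ so that $\|f_\lambda^{\boldsymbol\varepsilon}-f-\boldsymbol\varepsilon\|_X=\delta$. The supremum of $\|f_\lambda^{\boldsymbol\varepsilon}-f\|$, over all $\|f\|_\phi=R$ and $\|\boldsymbol\varepsilon\|_X=\delta$ for which such a $\lambda>0$ exists, is $(2+o(1))\delta$.*

The second theorem optimizes over the sites. Its lower bound makes no assumption on them.

**Theorem 4.2** *Let $d\ge2$ and $s>d/2$, let $\phi$ satisfy (2.1), and assume (4.1). Then, with $W$ as in (2.7),*
$$\inf_{X\in(\mathbb S^d)^N}E_{\rm opt}(X)=\delta+(W+o(1))Rh^s. \tag{4.2}$$
*Moreover, let $Z$ be any periodic configuration and put $V=\mathcal E(Z)^{1/2}$. There is a regular sequence of sets $X_N$ of $N$ distinct points, independent of $\delta$ and $R$, such that*
$$E_{\rm opt}(X_N)=\delta+(V+o(1))Rh^s, \tag{4.3}$$
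*and such that, for $h^d\lambda=c\,h^s\delta/R$ with fixed $c>0$,*
$$\lim_{N\to\infty}\frac{E(X_N,\lambda)-\delta}{Rh^s}=\begin{cases}V,&c\le2V,\\[2pt] \dfrac c4+\dfrac{V^2}c,&c\ge2V.\end{cases} \tag{4.4}$$

On these sets, smoothing with this parameter thus attains both terms of the optimal error precisely when $c\le2V$.

**Corollary 4.3** *Let $\Lambda_d$ be the $E_8$ lattice for $d=8$, the Leech lattice for $d=24$, or the hexagonal lattice for $d=2$, each of covolume one. The case $d=2$ relies on the preprint [19]. Then*
$$W^2=(2\pi)^{-2s}\sum_{\mathbf a\in\Lambda_d\setminus\{0\}}|\mathbf a|^{-2s},$$
*and under the assumptions of Theorem 4.2 the sets obtained from $Z=\Lambda_d$ attain (4.2). In particular, on $\mathbb S^2$,*
$$\inf_XE_{\rm opt}(X)=\delta+(1+o(1))\,R\,\sqrt{6\zeta(s)L_{-3}(s)}\,\Big(\frac{\sqrt3}{2\pi N}\Big)^{s/2},$$
*where $L_{-3}(s)=1-2^{-s}+4^{-s}-5^{-s}+\cdots$.*

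*Proof* By [8] for $d=8,24$, and by [19] for $d=2$, the lattice $\Lambda_d$ minimizes the energy per point among periodic sets of density one, for every Gaussian pair potential. By continuity it does so among multisets too. Hence (2.8) gives $G_Z\ge G_{\Lambda_d}$, and so $W^2=\mathcal E(\Lambda_d)$. Each $\Lambda_d$ is congruent to its dual. The hexagonal lattice sum equals $(\sqrt3/2)^s\,6\zeta(s)L_{-3}(s)$, see [6, (27)]. ∎

*Remark 4.1* Take $\|f\|_\phi=R$ and $\|\boldsymbol\varepsilon\|_X=\delta$. Under the assumptions of Theorem 4.1 we have $h_X\asymp h$, and the strategies of [14, Theorem 4.1] compare as follows.

| Strategy | Limit of (worst-case error)$/\delta$ |
|---|---|
| $\lambda=\Vert\boldsymbol\varepsilon\Vert_2^2$ | $(1+\sqrt{1+R^2})/2$ |
| $\lambda=\Vert\boldsymbol\varepsilon\Vert_2^2/\Vert f\Vert_\phi^2$ | $(1+\sqrt2)/2$ |
| $\lambda=2^{-1/2}h_X^{s-d/2}\Vert\boldsymbol\varepsilon\Vert_2/\Vert f\Vert_\phi$ | $1$ |
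| Discrepancy principle | $2$ |

This does not conflict with the experiment in [14], where the third strategy smoothed too little. The noise there was a Gaussian sample, which smoothing largely averages out.

*Remark 4.2* The total cubature error does not determine the second term. Given (4.1) and two periodic configurations $Z$ and $Z'$, there is a regular sequence for which the mean value of $D_X$ tends to $\mathcal E(Z)$, while
$$E_{\rm opt}(X_N)\ge\delta+\big(\mathcal E(Z')^{1/2}-o(1)\big)Rh^s .$$
Here $\mathcal E(Z')$ can be arbitrarily large. The proof is at the end of Sect. 7.2.

Dividing $f$ and $\boldsymbol\varepsilon$ by $R$, we assume in all proofs that $R=1$.

## 5 An asymptotic sampling identity for the sphere

In this section and the next, $(X_N)$ is regular and (4.1) holds. Put
$$\gamma:=h^s/\delta,\qquad K:=\big\lceil h^{-1}\gamma^{1/(m+s)}\big\rceil,\qquad \mathcal V:=\{v\in\mathcal N_\phi:P_Kv=0\}.$$
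Since $m>s$ and $\gamma\to0$, we have
$$K^{-s}=o(\delta\sqrt\gamma),\qquad (Kh)^m=o(\sqrt\gamma). \tag{5.1}$$
In particular $K\to\infty$ and $Kh\to0$. By (2.4) and (5.1),
$$\|v\|+\|v\|_X\le CK^{-s}\|v\|_\phi=o(\sqrt\gamma)\,t(v)^{1/2},\qquad v\in\mathcal V. \tag{5.2}$$
The function $J(\tau):=\min\{\tau^{-d/2},\tau^{-m}\}$ is integrable with respect to $\sigma$, because $d/2<s<m$.

**Lemma 5.1** *We have $\|T_\tau|\nu|\|_\infty\le C(1+\tau^{-d/2})$. For all $u\in\mathcal N_\phi$,*
$$\|u\beta_\tau\|^2\le CJ(\tau)\big(\|u\|^2+\gamma^2t(u)\big),\qquad \mathcal D(u)\le C\big(\|u\|^2+\gamma^2t(u)\big). \tag{5.3}$$

*Proof* For $\tau\le1$ the first claim follows from (H1) and (2.2). It extends to $\tau>1$ because the heat semigroup contracts the supremum norm.

The measure $(T_\tau|\nu|)\,\omega$ satisfies (2.2) uniformly in $\tau$, since $T_\tau$ commutes with averaging over caps. For $\tau\le1$ we have $\beta_\tau^2\le C\tau^{-d/2}T_\tau|\nu|$, and we apply (2.4). For $\tau\ge1$, (2.5) and (H2) give $|\beta_\tau|\le C\tau^{-m/2}$. This proves the first inequality in (5.3), and integration gives the second. ∎

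The next theorem shows that the discrete and continuous norms differ mainly through one interaction between low and high degrees, and determines its strength.

**Theorem 5.2** *Uniformly in $u\in\mathbb P_K$,*
$$\max_{v\in\mathcal V,\ t(v)\le1}\int uv\,d\nu=\gamma\big(\mathcal D(u)^{1/2}+o(1)\|u\|\big). \tag{5.4}$$
*Uniformly in $g=u+v$ with $u\in\mathbb P_K$ and $v\in\mathcal V$,*
$$\|g\|_X^2-\|g\|^2=2\int uv\,d\nu+o(\gamma)\big(\|g\|\,t(g)^{1/2}+t(g)\big). \tag{5.5}$$

*Proof* Let $\|u\|=1$, so that $\gamma^2t(u)\le C(Kh)^{2s}$. Put $\varrho:=u\nu-P_K(u\nu)$. By (2.1), the square of the left-hand side of (5.4) is
$$\delta^{-2}\sum_{\ell>K,\,k}a_\ell|\widehat\varrho_{\ell,k}|^2=(1+o(1))\,\gamma^2\int_0^\infty\|T_\tau\varrho\|^2d\sigma(\tau). \tag{5.6}$$

We first show that $\|T_\tau\varrho\|^2\le CJ(\tau)$. For $L\ge K$ and $q\in\mathbb P_L$, Leibniz' rule gives $\|uq\|_{W_1^m}\le CL^m\|q\|$. Hence, by (2.5),
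$$\|P_L(u\nu)\|\le C(Lh)^m,\qquad L\ge K. \tag{5.7}$$
Thus $\|P_L\varrho\|\le C(Lh)^m$ for all $L>0$. Since $\theta_\ell\ge\ell^2$,
$$\|T_\tau\varrho\|^2\le C\int_0^\infty2\tau h^2L\,e^{-\tau h^2L^2}(Lh)^{2m}dL\le C\tau^{-m}.$$
For $\tau\le1$, the Cauchy–Schwarz inequality, Lemma 5.1 and (2.3) give
$$\|T_\tau\varrho\|^2\le\|T_\tau(u\nu)\|^2\le\|T_\tau|\nu|\|_\infty\int u^2d|\nu|\le C\tau^{-d/2}.$$

Now fix $\tau$. Another application of the Cauchy–Schwarz inequality gives
$$\|T_\tau(u\nu)-u\beta_\tau\|^2\le\|T_\tau|\nu|\|_\infty\int q\,d|\nu|,\qquad q(\mathbf y):=\int T_\tau(\mathbf x,\mathbf y)\big(u(\mathbf x)-u(\mathbf y)\big)^2d\omega(\mathbf x).$$
The function $q=T_\tau(u^2)-2uT_\tau u+u^2$ is a nonnegative polynomial of degree at most $2K$. By (2.3),
$$\int q\,d|\nu|\le C\int q\,d\omega=2C(u-T_\tau u,u)\le C\tau(Kh)^2 .$$
Together with (5.7) for $L=K$, this shows that $\|T_\tau\varrho-u\beta_\tau\|\to0$ uniformly in $u$. Both $\|T_\tau\varrho\|^2$ and $\|u\beta_\tau\|^2$ are bounded by $CJ(\tau)$. By dominated convergence the integral in (5.6) is $\mathcal D(u)+o(1)$, uniformly in $u$. This proves (5.4).

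For (5.5), Leibniz' rule and interpolation give $\|u^2\|_{W_1^m}\le C\|u\|\|u\|_{H^m}\le CK^{m-s}\|u\|\|u\|_\phi$. Hence
$$\Big|\int u^2d\nu\Big|\le C(Kh)^{m-s}\gamma\,\|u\|\,t(u)^{1/2}.$$
By (5.2), $\int v^2d\nu=o(\gamma)t(v)$. Expanding $\int(u+v)^2d\nu$ completes the proof. ∎

Combining (5.3)–(5.5), we obtain
$$\big|\|g\|_X^2-\|g\|^2\big|\le C\gamma\|g\|\,t(g)^{1/2}+o(\gamma)\,t(g). \tag{5.8}$$
In particular, if $t(g)$ and one of $\|g\|$, $\|g\|_X$ are bounded, then $\|g\|_X^2-\|g\|^2=O(\gamma)$.

## 6 Proof of Theorem 4.1

By (5.3), the two suprema in the theorem are bounded, and they may be restricted to $t(u)\le t_0$ for a sufficiently large fixed $t_0$. Let $\mathcal L$ be the operator on polynomials that multiplies harmonics of degree $\ell$ by $1/a_\ell$. We begin with two constructions.

*Replacement by a polynomial.* Let $\|u_*\|=1$ and $t(u_*)\le t_0$. Put $L=\lceil(\delta\gamma^{1/4})^{-1/s}\rceil$, so that $L\le K$ by (5.1). Let $u=P_{L-1}u_*+bY_{L,1}$, with $b$ chosen so that $t(u)=t(u_*)$. Then $\|u-u_*\|=O(\gamma^{1/4})$. Using (5.3) and $\|\mathcal Lu\|\le CL^s\|u\|_\phi$, we obtain
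$$\|u\|\to1,\qquad t(u)=t(u_*),\qquad \mathcal D(u)=\mathcal D(u_*)+o(1),\qquad \delta^2\|\mathcal Lu\|=O(\gamma^{-1/4}). \tag{6.1}$$

*Completion to a dual pair.* Suppose that $\alpha\ge\gamma\delta^2/C$, and let $u\in\mathbb P_K$ have bounded $L_2$ norm. Choose $v\in\mathcal V$ so that $w=u+v$ is $A$-orthogonal to $\mathcal V$. Then $(z,w)$ is a dual pair for
$$z=u+\alpha\mathcal Lu+P_K(w\nu),$$
as one checks separately on $\mathbb P_K$ and on $\mathcal V$. By (5.4),
$$\alpha\delta^{-2}t(v)\le A(v,v)=-A(u,v)=-\int uv\,d\nu\le C\gamma\,t(v)^{1/2},$$
so $t(v)=O(1)$. Moreover $\|P_K(v\nu)\|\le C\|v\|_X$ by (2.3). Now (5.1), (5.2) and (5.7) yield
$$\|v\|+\|v\|_X=o(\sqrt\gamma),\qquad \|z-u-\alpha\mathcal Lu\|=o(\sqrt\gamma). \tag{6.2}$$

*Proof of (i).* Let $M_N$ denote the supremum in (i). By (3.1), $E_{\rm opt}(X_N)/\delta$ is the supremum of $\|g\|$ subject to $t(g)\le1$ and $\|g\|_X\le1$.

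For the upper bound it suffices to consider such $g$ with $\|g\|\ge1$. Then $\|g\|=1+O(\gamma)$ by (5.8). Write $g=u+v$ as in Theorem 5.2. Then $\|u\|\to1$ and $t(v)\le1-t(u)$, and that theorem gives
$$\|g\|^2\le1+2\gamma\sqrt{(1-t(u))\,\mathcal D(u)}+o(\gamma)\le1+2\gamma(M_N+o(1)).$$

For the lower bound we may pass to a subsequence with $M_N\to M$, and assume $M>0$ because $E_{\rm opt}\ge\delta$. Take $u_*$ attaining $M_N$ up to $o(1)$, and replace it by $u$ as in (6.1). Since $\mathcal D(u)$ is bounded, $1-t(u)$ stays away from zero. Fix $\eta\in(0,1)$, and let $v\in\mathcal V$ minimize $\int uv\,d\nu$ subject to $t(v)\le(1-\eta)^2(1-t(u))$. Then $g=u+v$ satisfies $\limsup t(g)<1$, both $\|g\|$ and $\|g\|_X$ tend to one, and Theorem 5.2 gives
$$\|g\|/\|g\|_X=1+\gamma\big((1-\eta)M+o(1)\big).$$
The function $g/\|g\|_X$ is admissible for large $N$. Letting $\eta\to0$ proves (i).

*Proof of (ii).* Here $\alpha=c\gamma\delta^2$. Put $F(u):=\sqrt{c^2t(u)+\mathcal D(u)}-c\,t(u)$. By Lemma 3.1, $E(X_N,\lambda)/\delta$ is the supremum of
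$$U:=\|w\|_X+c\gamma\,t(w)^{1/2}$$
over dual pairs with $\|z\|=1$. Put $y:=\|z-w\|$. Expanding $y^2$ and using $(z,w)=A(w,w)$ gives the identity
$$\|w\|_X^2=1-2c\gamma\,t(w)-\int w^2d\nu-y^2. \tag{6.3}$$

Suppose first that
$$t(w)=O(1),\qquad y=O(\sqrt\gamma), \tag{6.4}$$
and write $w=u+v$ with $u=P_Kw$. Then $\|u\|\to1$. For $g\in\mathcal V$ with $t(g)\le1$, the definition of a dual pair and (5.2) give
$$\int ug\,d\nu+\alpha(v,g)_\phi=(z-w,g)-\int vg\,d\nu=o(\gamma).$$
Maximizing each of the two terms on the left over $g$, and using (5.4), we find $c\,t(v)^{1/2}=\mathcal D(u)^{1/2}+o(1)$. Taking $g$ proportional to $v$ gives $\int uv\,d\nu=-c\gamma\,t(v)+o(\gamma)$. By (5.5) and (6.3),
$$\|w\|_X^2=1-2c\gamma\,t(u)-y^2+o(\gamma).$$
Since $t(w)=t(u)+t(v)$, we conclude that (6.4) implies
$$U=1+\gamma F(u)-\tfrac12y^2+o(\gamma). \tag{6.5}$$

For an arbitrary dual pair with $\|z\|=1$, (5.8) and $\|w\|\le1+y$ give
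$$\Big|\int w^2d\nu\Big|\le C\gamma\,t(w)^{1/2}+\tfrac12y^2+o(\gamma)\,t(w).$$
With $\|w\|_X\le(1+\|w\|_X^2)/2$ and (6.3), this yields
$$U\le1+C\gamma\,t(w)^{1/2}-(c-o(1))\gamma\,t(w)-\tfrac14y^2 .$$
The supremum of $U$ is at least one, and the last inequality shows that all pairs with $U\ge1-\gamma$ satisfy (6.4). Normalizing $u$ changes $F(u)$ by $o(1)$, so (6.5) proves the upper bound.

For the lower bound take $u_*$ maximizing $F$ up to $o(1)$, replace it by $u$ as in (6.1), and complete $u$ to a dual pair. Then $\alpha\|\mathcal Lu\|=O(\gamma^{3/4})$, and (6.2) gives $\|z-w\|=o(\sqrt\gamma)$ and $\|z\|\to1$. After dividing the pair by $\|z\|$, (6.5) gives $U=1+\gamma F(u_*)+o(\gamma)$. This proves (ii).

*Proof of (iii).* Here $\alpha=\kappa\delta^2$. For $g=(f_\lambda^{\boldsymbol\varepsilon}-f)/\delta$, (3.2) gives $\|g\|_X^2+\kappa t(g)\le\|g\|_X+\kappa t(g)^{1/2}$, that is,
$$\big(\|g\|_X-\tfrac12\big)^2+\kappa\big(t(g)^{1/2}-\tfrac12\big)^2\le\frac{1+\kappa}4 .$$
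The upper bound follows from (5.8).

For the lower bound fix $\vartheta>0$. By (2.1) we can choose $\ell=\ell_N$ with $\alpha/a_\ell\to\vartheta^2$, and then $\ell\le K$. Complete $u=Y_{\ell,1}$ to a dual pair. By (6.2) and (5.8), $\|z\|\to1+\vartheta^2$ and $\|w\|_X\to1$. Also $\alpha\|w\|_\phi\ge\alpha a_\ell^{-1/2}=(\sqrt\kappa\,\vartheta+o(1))\delta$. Lemma 3.1 gives
$$\liminf\frac{E(X_N,\lambda)}\delta\ge\frac{1+\sqrt\kappa\,\vartheta}{1+\vartheta^2},$$
and the maximum over $\vartheta$ is $(1+\sqrt{1+\kappa})/2$.

*Proof of (iv).* The functions $f$ and $f_\lambda^{\boldsymbol\varepsilon}$ have the same discrepancy $\delta$. Hence, as in [14], $\|f_\lambda^{\boldsymbol\varepsilon}\|_\phi\le1$ and $\|f_\lambda^{\boldsymbol\varepsilon}-f\|_X\le2\delta$. The upper bound follows from (5.8).

Let $f$ maximize $\|f\|_X$ subject to $\|f\|_\phi=1$, and put $b=\|f\|_X\ge\sqrt{a_0}$. Then $(f,g)_X=b^2(f,g)_\phi$ for all $g$. For $\varepsilon_j=-\delta f(\mathbf x_j)/b$ the normal equations give
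$$f_\lambda^{\boldsymbol\varepsilon}=\frac{b^2}{b^2+\alpha}\Big(1-\frac\delta b\Big)f .$$
When $2\delta<b$, the discrepancy principle therefore selects $f_\lambda^{\boldsymbol\varepsilon}=(1-2\delta/b)f$. The error has discrete norm $2\delta$, and (5.8) completes the proof. ∎

## 7 Proof of Theorem 4.2

We fix an integer $m>\max\{d,s\}$. Let $\Phi$ be the azimuthal equal-area chart from a ball in $\mathbb R^d$ onto the northern hemisphere. It is smooth and volume preserving, it maps $0$ to the north pole, and $D\Phi(0)$ is an isometry.

### 7.1 Equal weight cubature on a cube

Both bounds require replacing a measure by points of equal weight without changing its low moments. We use the following uniform variant of the existence theorems in [2,23].

**Lemma 7.1** *There is a power of two $k=k(d,m)$ with the following property. For each $A_0\ge1$ there is an integer $n_0$ such that, if*

- *$\rho$ is a positive measure and $\varsigma$ is a signed measure of total variation at most $A_0$, both on a closed cube $Q\subset\mathbb R^d$,*
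- *$n=(\rho+\varsigma)(Q)$ is an integer with $n\ge n_0$, and*
- *each of the $k^d$ congruent closed subcubes of $Q$ has $\rho$-mass at least $n/(A_0k^d)$,*

*then there are $\mathbf y_1,\dots,\mathbf y_n\in Q$ with $\sum_jq(\mathbf y_j)=\int q\,d(\rho+\varsigma)$ for all polynomials $q$ of degree less than $m$.*

*Proof* We may take $Q=[0,1]^d$. By Markov's inequality we can choose $k$ so that every such polynomial $q\ge0$ on $Q$ is at least $\frac12\max_Qq$ on some subcube. For large $n$ it follows that
$$\frac1n\int q\,d(\rho+\varsigma)\ge\frac{\max_Qq}{4A_0k^d}. \tag{7.1}$$
Let $\mathbf M(\mathbf y)\in\mathbb R^D$ be the vector of nonconstant monomials of degree less than $m$. Let $\mathcal C$ be the convex hull of $\mathbf M(Q)$, and put $\mathbf b=n^{-1}\int\mathbf M\,d(\rho+\varsigma)$. Apply (7.1) to $q=\max_Q(\mathbf e\cdot\mathbf M)-\mathbf e\cdot\mathbf M$ for unit vectors $\mathbf e$. This shows that $\mathcal C$ contains a ball about $\mathbf b$ whose radius depends only on $d$, $m$ and $A_0$.

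Let $\mathcal S_j$ be the set of sums of $j$ elements of $\mathbf M(Q)$. By Carathéodory's theorem and rounding of the coefficients, every point of $j\mathcal C$ lies within a distance $C_0$ of $\mathcal S_j$, with $C_0$ independent of $j$. The partial derivatives of $\mathbf M$ at interior points span $\mathbb R^D$, so by the inverse function theorem $\mathcal S_D$ contains a ball. Hence some $\mathcal S_{j_0}$ contains a closed ball of radius $C_0$, with center $\mathbf b_0$ say.

For all large $n$ we have $(n\mathbf b-\mathbf b_0)/(n-j_0)\in\mathcal C$. Therefore $n\mathbf b\in\mathcal S_{n-j_0}+\mathcal S_{j_0}=\mathcal S_n$. ∎

We obtain integer masses by *rounding along a tree*. Suppose that finitely many cells have integer total mass and form a connected graph of degree at most $A_0$, in which adjacent cells touch. Choose a rooted spanning tree. For each cell other than the root, take the fractional part of the mass of its subtree. Subtract a point mass of that size from the cell and add it to the parent, both at the same common boundary point. All cells then have integer mass. The corrections sum to the zero measure, and the correction on each cell has total variation at most $A_0$.

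### 7.2 Construction of the data sites

Let $Z$ be a periodic configuration with lattice $\Lambda$. Constants may now depend on $Z$.

*Step 1: cutting off $Z$.* Convolve $m$ copies of the indicator function of a period cell with a nonnegative smooth bump. Normalize the result $\psi\ge0$ so that $\sum_{\mathbf a\in\Lambda}\psi(\cdot-\mathbf a)=1$. Then $\widehat\psi$ vanishes to order $m$ on $\Lambda^*\setminus\{0\}$. By Poisson summation, each of the measures
$$\psi(\cdot-\mathbf a)(\mu_Z-d\mathbf y),\qquad \mathbf a\in\Lambda, \tag{7.2}$$
annihilates all polynomials of degree less than $m$.

Divide $\mathbb S^d$ into the Voronoi cells of a maximal $\sqrt h$-separated set, and call them *patches*. The union $\Sigma$ of their boundaries is connected, since $d\ge2$. For the $i$th patch let $\Psi_i(\mathbf y)=O_i\Phi(h\mathbf y)$, where the rotation $O_i$ takes the pole to the center of the patch.

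Push forward by $\Psi_i$ those measures (7.2) whose supports are mapped into the interior of the $i$th patch, multiply them by $h^d$, and add them all to $\omega$. Call the result $\rho$. On the $i$th patch, $\rho$ is a pointwise convex combination of $\omega$ and the measure with mass $h^d$ at each point of $\Psi_i(Z)$. Thus $\rho\ge0$, and its total mass is $Nh^d$. Outside a $C_1h$-neighborhood of $\Sigma$ it consists only of these point masses.

*Step 2: filling the seams.* Project a uniform grid on the faces of $[-1,1]^{d+1}$ radially onto the sphere. Take the grid spacing comparable to $Lh$, with $L$ a large constant, and assign each boundary point to one cell. The cells meeting the $C_1h$-neighborhood of $\Sigma$ form a connected graph whose degree is bounded in terms of $d$. Their total mass under $h^{-d}\rho$ is an integer, and we round along a tree.

The terms of $\rho-\omega$ have mass zero, diameter $O(h)$ and total variation $O(h^d)$. Only terms crossing the boundary of a subcube affect its mass. Hence $\rho(Q')=(1+O(1/L))\,\omega(Q')$ for each of the $k^d$ subcubes $Q'$ of a cell, whether open or closed. For large fixed $L$, Lemma 7.1 therefore applies in the coordinates of the cube face, with $A_0$ depending only on $d$.

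Replace the corrected measure on each of these cells by the points of the lemma. Together with the remaining point masses this gives $N$ sites. Their cubature error $\nu$ is a sum of measures of total variation $O(h^d)$. In a chart with uniformly bounded derivatives, each of them is supported in a cube $Q$ of side comparable to $h$ and annihilates polynomials of degree less than $m$. The images of these cubes have bounded overlap. The Bramble–Hilbert estimate
$$\inf_{\deg q<m}\|F-q\|_{L_\infty(Q)}\le Ch^{m-d}|F|_{W_1^m(Q)}$$
now gives (2.5).

Finally, move the sites by at most $h^m$ to make them distinct. This preserves (2.5), because $\|\nabla F\|_\infty\le C\|F\|_{W_1^m}$. We have obtained a regular sequence $(X_N)$.

*Step 3: the cubature error density.* We claim that, for each fixed $t_0$,
$$\mathcal D(u)\to\mathcal E(Z)\quad\text{uniformly for }\|u\|=1,\ t(u)\le t_0. \tag{7.3}$$
Fix $\tau$, so that $\beta_\tau$ is uniformly bounded by Lemma 5.1. Let $\mathbf x=\Psi_i(\mathbf y)$ lie in the $i$th patch at distance at least $bh$ from $\Sigma$, with $b$ large. The chart distorts distances on the patch by a factor $1+o(1)$. By (H1) and (H3),
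$$\big|\beta_\tau(\mathbf x)-(p_\tau*\mu_Z(\mathbf y)-1)\big|\le\eta(b)+o(1),$$
where $\eta(b)\to0$ as $b\to\infty$.

Let $\mathcal A_M$ denote averaging over caps of radius $Mh$, with $M>b$ fixed. Near such a cap, $\Sigma$ lies in a bounded number of great spheres. Apart from a fraction $O(b/M)$ of its volume, the cap is therefore a union of images of whole period cells at distance at least $bh$ from $\Sigma$. Letting $N$, $M$ and $b$ tend to infinity in this order gives
$$\lim_{M\to\infty}\limsup_{N\to\infty}\big\|\mathcal A_M(\beta_\tau^2)-G_Z(\tau)\big\|_\infty=0. \tag{7.4}$$

The operator $\mathcal A_M$ is self-adjoint. Integration along geodesics gives $\|F-\mathcal A_MF\|_{L_1}\le Mh\|\nabla F\|_{L_1}$. Since $s>1$, interpolation gives $h\|\nabla u\|\le C\gamma^{1/s}$. Hence
$$\Big|\int u^2\big(\beta_\tau^2-\mathcal A_M(\beta_\tau^2)\big)d\omega\Big|\le2Mh\|\nabla u\|\,\|\beta_\tau\|_\infty^2\to0 .$$
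Thus $\|u\beta_\tau\|^2\to G_Z(\tau)$ uniformly in $u$. By (5.3) and dominated convergence, (7.3) follows.

On the set $\|u\|=1$, the function $t(u)$ takes all values in an interval $[o(1),\infty)$. Theorem 4.1(i) and (7.3) therefore give (4.3). By Theorem 4.1(ii), the limit in (4.4) equals
$$\sup_{t\ge0}\big(\sqrt{c^2t+V^2}-ct\big)=\max_{x\ge V}\Big(x-\frac{x^2-V^2}c\Big),$$
which is the stated value. Taking the infimum over $Z$ proves the upper bound in (4.2).

*Proof of Remark 4.2.* Use $Z'$ in the patches meeting a cap of radius $\delta^{1/(2s)}$, and $Z$ in all others. This radius tends to zero and is much larger than $\sqrt h$. Steps 1 and 2 are unchanged. The estimate (7.4) holds with $Z$ outside the concentric cap of twice the radius, and with $Z'$ inside the cap of half the radius. Step 3 thus gives $\mathcal D(u)\to\mathcal E(Z)$ for the normalized constant function. For a normalized bump supported in the smaller cap it gives $\mathcal D(u)\to\mathcal E(Z')$, while $t(u)=O(\delta)$. Theorem 4.1(i) completes the proof. ∎

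### 7.3 The lower bound for arbitrary data sites

Let $(X_N)$ be arbitrary, and suppose that $E_{\rm opt}(X_N)\le\delta+ah^s$ along a subsequence. Necessarily $a\ge0$, and we must prove $a\ge W$.

*Step 1: a function that the noise can hide.* The sites may cluster, so we truncate. Fix $H>1$, let $b_\tau$ be $\beta_\tau$ clipped to the interval $[-H,H]$, and put
$$I_N^2:=\int_{1/H}^H\|b_\tau\|^2d\sigma(\tau),\qquad v:=h^s\int_{1/H}^HT_\tau b_\tau\,d\sigma(\tau).$$
Then $\|v\|_\infty=O(h^s)$. Since $b_\tau\beta_\tau\ge b_\tau^2$, we also have $\int v\,d\nu\ge h^sI_N^2$. By the Cauchy–Schwarz inequality,
$$|\widehat v_{\ell,k}|^2\le\min\{\theta_\ell^{-s},C_Hh^{2s}\}\int_{1/H}^H|(\widehat{b_\tau})_{\ell,k}|^2d\sigma(\tau),$$
and so (2.1) gives $\|v\|_\phi\le(1+o(1))I_N$.

Suppose that $I_N\to I>0$ along a further subsequence, and fix $\eta\in(0,1)$. Put $w=(1-\eta)v/I$ and $g=g_0-w$, with the constant $g_0>0$ chosen so that $\|g\|_X=\delta$. Then
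$$g_0|\mathbb S^d|^{1/2}=\delta+O(h^s),\qquad \|g\|=\delta+O(h^s),$$
and $\|g\|_\phi\le1$ for large $N$. Furthermore,
$$\|g\|^2-\delta^2=2g_0\int w\,d\nu-\int w^2d\nu\ge2\delta h^s\big((1-\eta)|\mathbb S^d|^{-1/2}I-o(1)\big).$$
By (3.1), and since $\eta$ is arbitrary,
$$\limsup I_N^2\le a^2|\mathbb S^d|\quad\text{for every }H. \tag{7.5}$$

*Step 2: a stationary limit.* Let $O$ be a uniformly random rotation. Let $\mu_N$ be the counting measure of the points $h^{-1}\Phi^{-1}(O\mathbf x_j)$, for those $O\mathbf x_j$ in the northern hemisphere. Its expectation is at most Lebesgue measure. Hence the laws of $\mu_N$ are tight in the vague topology, and a subsequence converges in law to a random counting measure $\mu$ on $\mathbb R^d$, see [15, Chapter 4].

The limit is stationary. Indeed, the rotation along a great circle that takes the pole to $\Phi(h\mathbf y_0)$ leaves the law of $O$ invariant. In the rescaled chart it converges locally uniformly to translation by $\mathbf y_0$.

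By (H3), $\beta_\tau(O^{-1}\Phi(0))$ converges in law to $\int p_\tau\,d\mu-1$. Here sites farther than $bh$ from the evaluation point can be neglected: by (H1), their expected contribution tends to zero as $b\to\infty$, uniformly in $N$. The point $O^{-1}\Phi(0)$ is uniformly distributed. Bounded convergence in (7.5), followed by $H\to\infty$, gives
$$\int_0^\infty\mathbb E\Big|\int p_\tau\,d\mu-1\Big|^2d\sigma(\tau)\le a^2. \tag{7.6}$$
In particular $\mu$ has locally finite second moments. By the Bochner–Schwartz theorem there is a positive measure $S$ such that
$$\mathbb E\Big|\int\varphi\,(d\mu-d\mathbf y)\Big|^2=\int|\widehat\varphi|^2dS,\qquad \widehat\varphi(\xi)=\int\varphi(\mathbf y)e^{-i\xi\cdot\mathbf y}d\mathbf y, \tag{7.7}$$
for all Schwartz functions $\varphi$. Now (7.6) says that $S(\{0\})=0$ and
$$\int|\xi|^{-2s}dS(\xi)\le a^2. \tag{7.8}$$
It remains to construct from $\mu$ periodic configurations whose energy is at most slightly larger than $a^2$.

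*Step 3: a periodic measure.* In the remaining steps limits refer to $M\to\infty$ through powers of two. For a signed measure $\rho$ on $[0,M]^d$ define the seminorm
$$[\rho]^2:=\sum_{\xi\in(2\pi/M)\mathbb Z^d\setminus\{0\}}|\xi|^{-2s}\big|M^{-d}\widehat\rho(\xi)\big|^2 .$$
It vanishes on Lebesgue measure. By (2.7), it is at least $W$ on the counting measure of any $M^d$ points.

Fix a small negative power of two $\eta$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\eta,1-\eta]^d$. With $\chi_M=\chi(\cdot/M)$, define on $[0,M]^d$
$$\rho:=\chi_M\mu+(1-b)(1-\chi_M)\,d\mathbf y,\qquad b:=\frac{\int\chi_M(d\mu-d\mathbf y)}{\int_{[0,M]^d}(1-\chi_M)\,d\mathbf y}.$$
This measure has mass $M^d$, and $[\rho]\le[\chi_M(\mu-d\mathbf y)]+C_\chi M^s|b|$. By (7.7), (7.8) and dominated convergence,
$$M^{2s}\,\mathbb Eb^2=C_\chi\int|M\zeta|^{2s}|\widehat\chi(M\zeta)|^2\,|\zeta|^{-2s}dS(\zeta)\to0 .$$
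Also,
$$\mathbb E[\chi_M(\mu-d\mathbf y)]^2=\int\sum_{\mathbf j\in\mathbb Z^d\setminus\{0\}}\frac{|M\zeta|^{2s}}{|2\pi\mathbf j|^{2s}}\,|\widehat\chi(M\zeta+2\pi\mathbf j)|^2\;|\zeta|^{-2s}dS(\zeta).$$
The sum is uniformly bounded, because $|M\zeta|/|2\pi\mathbf j|\le1+|M\zeta+2\pi\mathbf j|$ and $\widehat\chi$ decays rapidly. For fixed $\zeta\ne0$, the terms with $|M\zeta+2\pi\mathbf j|>\sqrt M$ are negligible, and in the other terms the quotient tends uniformly to one. By Parseval's identity the sum tends to $\int\chi^2\le1$. Consequently
$$\limsup_{M\to\infty}\mathbb E[\rho]^2\le a^2. \tag{7.9}$$

*Step 4: partition of the boundary layer.* Outside the layer
$$F:=[0,M)^d\setminus[\eta M,(1-\eta)M)^d$$
the measure $\rho$ is already a counting measure. The layer has volume $|F|\le2d\eta M^d$. From now on, constants $C$ are independent of $\eta$ and $M$.

Call a half-open dyadic cube $Q$ *good* if each of its $k^d$ congruent subcubes $Q'$ satisfies $\frac12|Q'|\le\mu(Q')\le2|Q'|$. Bound the indicator function of $Q'$ from below and above by rescaled smooth bumps with integrals $\frac34|Q'|$ and $\frac32|Q'|$. By Chebyshev's inequality and (7.7), a cube of side $r$ fails to be good with probability at most
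$$\pi(r):=C\int(1+r|\xi|)^{-2s-1}dS(\xi).$$
By (7.8),
$$\sum_{r\in2^{\mathbb Z}}r^{2s}\pi(r)\le Ca^2. \tag{7.10}$$

Partition $F$ into dyadic cubes of side $\eta'M$, where $\eta'\le\eta$ is fixed and so small that $\chi_M$ varies by at most $1/4$ on each. Let $\Omega_M$ be the event that all these cubes are good and $|b|\le1/2$. Its probability tends to one.

On $\Omega_M$, repeatedly replace a cube by its $2^d$ children, provided that its side exceeds a fixed power of two $r_0$ and all its children are good. Every final cube $Q$ is good. Either its side $r_Q$ equals $r_0$, or one of its children is not good. There are at most $|F|r^{-d}$ dyadic cubes of side $r$ in $F$, so (7.10) gives
$$\mathbb E\Big(1_{\Omega_M}\sum_Qr_Q^{2s+d}\Big)\le|F|\Big(r_0^{2s}+2^d\sum_{r\in2^{\mathbb Z}}r^{2s}\pi(r/2)\Big)\le C\eta M^d. \tag{7.11}$$

*Step 5: replacement by points.* We work on $\Omega_M$. The initial cubes are connected through their faces, since $d\ge2$, and $\rho(F)$ is an integer. Round their masses along a tree, placing the corrections at common vertices.

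At each subdivision, pass the correction at a vertex to the child having that vertex. Then add corrections at the center of the parent, one for each child, so that all children have integer mass. These can be chosen with absolute values less than one and with sum zero. By induction, each final cube $Q$ has a correction $\varsigma_Q$ of size at most $2d$ at each of its vertices. Moreover $\sum_Q\varsigma_Q=0$, and $\rho|_Q+\varsigma_Q$ has integer mass.

On a final cube, either $\chi_M\ge1/2$ throughout, so that $\rho\ge\mu/2$, or $\chi_M\le3/4$ throughout, so that $\rho\ge d\mathbf y/8$. Hence each subcube satisfies $\rho(Q')\ge|Q'|/8$, while $\rho(Q)\le\frac72|Q|$. Lemma 7.1 therefore applies with $A_0=\max\{32,2^{d+1}d\}$, provided that $r_0$ was chosen large enough in terms of $d$ and $m$.

Replace each $\rho|_Q+\varsigma_Q$ by the points of the lemma. This produces a counting measure $\mu'$ of $M^d$ points in $[0,M]^d$. The change on $Q$ has total variation at most $Cr_Q^d$ and annihilates polynomials of degree less than $m$. The Bramble–Hilbert estimate of real order (see [11]) and Sobolev embedding give
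$$\inf_{\deg q<m}\|g-q\|_{L_\infty(Q)}\le Cr_Q^{s-d/2}|g|_{H^s(Q)},$$
where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint cubes. For every $M$-periodic trigonometric polynomial $g=\sum g_\xi e^{i\xi\cdot\mathbf y}$ we therefore have
$$\Big|\int g\,d(\mu'-\rho)\Big|\le C\Big(\sum_Qr_Q^{2s+d}\Big)^{1/2}\Big(M^d\sum_\xi|\xi|^{2s}|g_\xi|^2\Big)^{1/2}.$$
By duality, on $\Omega_M$,
$$W\le[\mu']\le[\rho]+C\Big(M^{-d}\sum_Qr_Q^{2s+d}\Big)^{1/2}.$$
Take expectations of the two outer terms over $\Omega_M$ and let $M\to\infty$. By (7.9) and (7.11), $W\le a+C\sqrt\eta$. Letting $\eta\to0$ gives $a\ge W$, which completes the proof of Theorem 4.2. ∎

In summary, for kernels satisfying (2.1) and noise levels $h^s\ll\delta\ll1$, we have determined both terms of the least worst-case error. Radial basis function smoothing on suitable sites comes arbitrarily close to the optimal second constant, and attains it whenever the infimum in (2.7) is attained. The formulas for prescribed sites require the condition (2.5), and the range $\delta=O(h^s)$ is not covered.
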